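\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{smlemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}_0}
\newcommand{\eps}{\varepsilon_n}

\begin{document}

\title{\bf A Reflection Proof of Fractional Posterior Contraction for Bayesian Additive Regression Tree Copula Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Wenkel, Smith and Klein that the fractional posterior of the Bayesian additive regression tree (BART) copula process contracts around its Kullback-Leibler (KL) projection. The rate, prior and setting are theirs: a fixed design in fixed dimension, a known marginal, a non-degenerate H\"older projection, and an exponential moment condition at the chosen likelihood power. The main observation is that this last condition, which bounds the numerator of the posterior, also bounds the denominator once the regression function is reflected through the projection. Together with a tree grown on a regular grid, this reduces the theorem to two applications of Markov's inequality. No KL neighborhoods, $k$-$d$ trees or general contraction theorems are used. The fourth moment and design regularity assumptions are not needed, and the exceptional probability becomes exponentially small. The original statement prints the bound on the posterior mass as $e^{-n\eps}$, where $\eps$ is the rate. We prove the bound $e^{-n\eps^2}$ at every radius $M_n\eps$ with $M_n\to\infty$, and show that the printed bound holds when $M_n^2\eps$ is large but fails when $M_n^2\eps\to0$.
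\end{abstract}

\noindent{\bf Keywords}: BART, Central Condition, Fractional Posterior, Implicit Copula, KL Projection

\section{Introduction}

In the Bayesian additive regression tree (BART) model of \citet{CGM}, a regression function is represented by a sum of random step functions. \citet{WSK} turn this into a model for the whole conditional distribution of a response by pairing the implicit copula of BART with an arbitrary marginal. Their model, CP-BART, has two unknowns: the regression function $f$ and the variance $c$ of the leaf values. The variance plays a double role, because it scales the prior on $f$ and also fixes the noise level in the likelihood.

Their main theorem allows the model to be misspecified. It takes a fixed design and a known marginal, and assumes that the Kullback-Leibler (KL) projection $(f_n^*,c_n^*)$ is non-degenerate, with $f_n^*$ an $\alpha$-H\"older function of $q_0$ covariates. Under further moment and design conditions, it states that the fractional posterior contracts around the projection at the rate $\eps=(\log^2n/n)^{\alpha/(2\alpha+q_0)}$. The proof applies the general theorem of \citet{BPY}, which requires a lower bound on the prior mass of a KL neighborhood. The authors single out this bound as the difficult step. The neighborhood is defined by two moments of the log-likelihood ratio under a non-Gaussian truth, with $f$ and $c$ varying together. To handle it, they assume bounded fourth moments and a design that is regular in the sense of \citet{RP}, a condition on the cells of its $k$-$d$ tree.

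In this paper we prove the theorem without that step, using two elementary observations. The first is that the Gaussian likelihood ratios $R$ against the projection satisfy
\begin{equation}\label{eq:idea}
R(f_n^*+\Delta,c_n^*)\,R(f_n^*-\Delta,c_n^*)=e^{-n\|\Delta\|_n^2},
\end{equation}
whatever the data are. The theorem already assumes an upper bound on a positive moment of every such ratio, so \eqref{eq:idea} bounds a negative moment as well, and this controls the denominator of the posterior. We deal with the variance by keeping $c$ just below $c_n^*$, where the densities can be compared pointwise. The second observation is that a good tree can be grown on any design by cutting along a regular grid until the minimum leaf size forbids further cuts. Each leaf then has all but a bounded number of its points in a single grid box.

The result is Theorem~\ref{thm:main}. It has the same prior and rate as the original, omits the fourth moment and design conditions, and has an exponentially small exceptional probability. One exponent in the original statement needs correction. The posterior mass is printed there as at most $e^{-n\eps}$, whereas the result from which it is derived gives $e^{-n\eps^2}$. Proposition~\ref{prop:lower} shows that, under the assumptions of the theorem, our exponent is sharp up to a constant and the printed one fails for slowly growing $M_n$; see Remark~\ref{rem:exponent}.

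Much of our argument has precedents. Bounding the numerator of a fractional posterior by its expectation goes back to \citet{WH}, and was developed for rates by \citet{Zhang}, \citet{BPY} and \citet{SyM}. The moment assumption is a quantitative form of the central condition studied by \citet{GM}. Negative moments of likelihood ratios are used to control the denominator by \citet{SW}. Identity \eqref{eq:idea} is the parallelogram law, and the same symmetry underlies the classical lower bound on the Gaussian measure of a shifted ball. What we add is its use to deduce the negative moment from the central condition in a misspecified model.

For trees, we follow \citet{RP} in counting partitions and \citet{RS} in evaluating the branching prior at a balanced tree. Both papers approximate with $k$-$d$ trees on regular designs, as does the recent fixed design analysis of \citet{JP}. Trees that split on a grid appear in \citet{Donoho} and \citet{JR}. Our stopping rule adapts them to splits at observed values and a minimum leaf size. Fractional posteriors for other tree ensembles are studied by \citet{LY} and \citet{LBM}. We know of no earlier proof of the CP-BART theorem other than the original. Our account of that proof relies on the main text of \citet{WSK}, since we did not have their supplement, and we use none of their lemmas.

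Section~\ref{sec:model} specifies the model, Section~\ref{sec:theory} states the results and Section~\ref{sec:discussion} discusses them. All proofs are in the Supplementary Material (SM) that follows the references.

\section{The Model}\label{sec:model}
We recall the prior and likelihood of \citet{WSK}, whose tree partitions are those of \citet{RP}.

\subsection{Bayesian Additive Regression Trees}\label{sec:prior}

\paragraph{Regression Trees:}
Fix design points $x_1,\dots,x_n\in[0,1]^p$, which are always counted with multiplicity. A tree partition is obtained from $[0,1]^p$ by repeatedly dividing a cell according to whether $x^{(k)}\le\tau$ or $x^{(k)}>\tau$, where $\tau$ is an observed value of the $k$th coordinate. It is \emph{valid} if each cell contains at least $\ell$ design points, for a fixed integer $\ell\ge1$. Let $\mathcal V_Q^K$ be the family of valid partitions with $K$ cells whose set of splitting coordinates is $Q$. The regression function $f$ is the sum of $m$ step functions on valid partitions $\mathcal T^1,\dots,\mathcal T^m$, and their heights are called leaf values.

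\paragraph{Prior Distributions:}
The $m$ partitions are independent, and each is drawn as follows.
\begin{enumerate}
\item Draw $Q\subseteq\{1,\dots,p\}$ from a fixed distribution that gives every subset probability at least $\pi_0>0$. The subset prior of \citet{WSK} is of this kind.
\item Let $K$ be the number of leaves of a binary Galton-Watson tree in which a node at depth $d\ge0$ splits with probability $\nu^d$. Here $1/n\le\nu\le\bar\nu<1$.
\item Draw the partition uniformly from $\mathcal V_Q^K$.
\end{enumerate}
Pairs $(Q,K)$ for which $\mathcal V_Q^K$ is empty are discarded, which can only raise the probability of the other pairs. Independently of the partitions, $c$ has the inverse gamma distribution $\mathcal{IG}(a,b)$. Given $c$ and the partitions, the leaf values are independent $\mathcal N(0,c)$. The quantities $p,m,\ell,\pi_0,\bar\nu,a,b$ do not depend on $n$. We write $\Pi$ for the resulting prior on $\vartheta=(f,c)$.

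\subsection{BART Copula Process Model}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $s=(1+mc)^{-1/2}$. For a response $Y$ with marginal distribution function $F_Y$, the model gives the normal score $Z=\Phi^{-1}(F_Y(Y))$ the conditional density
\[
p_\vartheta(z\mid x)=s^{-1}\phi\bigl(z/s-f(x)\bigr),
\]
independently across observations given $\vartheta$. The corresponding density of $Y=F_Y^{-1}(\Phi(Z))$ is denoted by $q_\vartheta(y\mid x)$.

\section{Theoretical Results}\label{sec:theory}
Lemma~\ref{lem:kl} identifies the projection and Theorem~\ref{thm:main} gives contraction around it. Corollary~\ref{cor:hell} transfers the result to the conditional distributions, and Proposition~\ref{prop:lower} gives a matching lower bound on the posterior mass.

\subsection{Notation and Assumptions}
The responses $Y_i\sim F_{Y|x_i}$ are independent, with joint law $P_0^n$ and expectation $\E$. The marginal $F_Y=\frac1n\sum_iF_{Y|x_i}$ has a density and is treated as known. Each $Z_i=\Phi^{-1}(F_Y(Y_i))$ is assumed to have a density $p_0(\cdot\mid x_i)$ with finite entropy. Put
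\[
\|f\|_n^2=\frac1n\sum_{i=1}^nf(x_i)^2,\qquad \mu_0(x_i)=\E Z_i,\qquad \gamma_n=\frac1n\sum_{i=1}^n\operatorname{Var}_0(Z_i).
\]
The parameter space $\Theta$ consists of all pairs $(f,c)$ with $f:[0,1]^p\to\mathbb R$ and $c>0$, where functions that agree on the design are identified. The KL projection $\vartheta_n^*=(f_n^*,c_n^*)$ is the minimizer over $\Theta$ of
\[
\mathcal L(\vartheta)=\frac1n\sum_{i=1}^n\mathrm{KL}\bigl(p_0(\cdot\mid x_i)\,\|\,p_\vartheta(\cdot\mid x_i)\bigr).
\]
Fix $\rho\in(0,1)$. For Borel sets $U\subseteq\Theta$, define the likelihood ratio, its integral and the fractional posterior by
\[
R(\vartheta)=\prod_{i=1}^n\frac{p_\vartheta(Z_i\mid x_i)}{p_{\vartheta_n^*}(Z_i\mid x_i)},\qquad
I(U)=\int_UR^\rho\,\mathrm d\Pi,\qquad
\Pi_\rho(U\mid Z_{1:n})=\frac{I(U)}{I(\Theta)}.
\]

\begin{assumption}\label{ass:1}
The vector $(\mu_0(x_1),\dots,\mu_0(x_n))$ is not zero.
\end{assumption}

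\begin{assumption}\label{ass:2}\
\begin{itemize}
\item[(a)] $\gamma_n\to\gamma\in(0,1)$.
\item[(b)] For some fixed $\alpha\in(0,1]$, $B_*<\infty$ and $Q_0\subseteq\{1,\dots,p\}$ of size $q_0\ge1$, each $f_n^*$ has an extension to $[0,1]^p$ that depends only on the coordinates in $Q_0$ and satisfies $|f_n^*(x)|\le B_*$ and $|f_n^*(x)-f_n^*(x')|\le B_*\|x-x'\|_2^\alpha$ for all $x,x'$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:3}
For some $\kappa_\rho>0$, all large $n$ and every $\vartheta=(f,c)\in\Theta$,
\[
\E R(\vartheta)^\rho\le\exp\Bigl(-\kappa_\rho n\min\bigl\{\|f-f_n^*\|_n^2+(c-c_n^*)^2,\,1\bigr\}\Bigr).
\]
\end{assumption}

Assumptions~\ref{ass:1} and~\ref{ass:3} are those of \citet{WSK}, the latter exponentiated using independence of the $Z_i$. Assumption~\ref{ass:2} is theirs with the fourth moment condition (A2.2) and the design regularity in (A2.3) deleted. All results below therefore hold under their hypotheses.

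\subsection{The KL projection}
The following formulas are due to \citet{WSK}. We derive them in the SM, Section~\ref{sm:kl}, to keep the paper self-contained.

\begin{lemma}\label{lem:kl}
Under Assumption~\ref{ass:1}, $\mathcal L$ has the unique minimizer $f_n^*=\mu_0/\sqrt{\gamma_n}$, $c_n^*=(\gamma_n^{-1}-1)/m$, with scale $s_n^*=\sqrt{\gamma_n}$. Moreover, $\sum_if_n^*(x_i)=0$ and $\|f_n^*\|_n^2=\gamma_n^{-1}-1$.
\end{lemma}

\subsection{Contraction at the KL projection}
Let $\eps=n^{-\alpha/(2\alpha+q_0)}(\log n)^{2\alpha/(2\alpha+q_0)}$, and for $r>0$ put
\[
U_n(r)=\bigl\{(f,c):\ \|f-f_n^*\|_n>r\ \text{ or }\ |c-c_n^*|>r\bigr\}.
\]

\begin{theorem}\label{thm:main}
Let $\Pi$ be the prior of Section~\ref{sec:prior}, and suppose that Assumptions~\ref{ass:1}--\ref{ass:3} hold.
\begin{itemize}
\item[(i)] There is a constant $M_0$ such that, for all large $n$ and each $r\in[M_0\eps,1]$,
\[
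\Pi_\rho\bigl(U_n(r)\mid Z_{1:n}\bigr)\le e^{-\kappa_\rho nr^2/4}
\]
with $P_0^n$-probability at least $1-2e^{-\kappa_\rho nr^2/4}$.
\item[(ii)] In particular, for every $M_n\to\infty$ and all large $n$,
\[
\Pi_\rho\bigl(U_n(M_n\eps)\mid Z_{1:n}\bigr)\le e^{-n\eps^2}
\]
with $P_0^n$-probability at least $1-1/(2n\eps^2)$. If also $M_n^2\eps\ge4/\kappa_\rho$, the right side can be replaced by $e^{-n\eps}$.
\end{itemize}
\end{theorem}

The proof is in the SM, Section~\ref{sm:main}. As in the original paper, the conditional distributions inherit the rate. Write $h^2(q,q')=1-\int\sqrt{qq'}$ for the squared Hellinger distance.

\begin{corollary}\label{cor:hell}
In the setting of Theorem~\ref{thm:main}, let $M_n\to\infty$. For all large $n$, with $P_0^n$-probability at least $1-1/(2n\eps^2)$,
\[
\Pi_\rho\Bigl(\frac1n\sum_{i=1}^nh^2\bigl(q_\vartheta(\cdot\mid x_i),q_{\vartheta_n^*}(\cdot\mid x_i)\bigr)>M_n^2\eps^2\ \Big|\ Z_{1:n}\Bigr)\le e^{-n\eps^2}.
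\]
\end{corollary}

Exchanging the roles of the numerator and denominator in the proof of the theorem shows that its exponent has the right order.

\begin{proposition}\label{prop:lower}
In the setting of Theorem~\ref{thm:main}, there are constants $M_0$ and $C_*$ such that, for all large $n$ and each $r\in[M_0\eps,1]$,
\[
\Pi_\rho\bigl(U_n(r)\mid Z_{1:n}\bigr)\ge e^{-C_*nr^2}
\]
with $P_0^n$-probability at least $1-2e^{-nr^2}$.
\end{proposition}

\begin{remark}\label{rem:exponent}
Theorem~1 of \citet{WSK} is printed with the bound $e^{-n\eps}$ for every $M_n\to\infty$. Suppose that $M_n^2\eps\to0$, as happens for $M_n=\log n$, and take $r=M_n\eps$. Then $C_*nr^2=o(n\eps)$. By Proposition~\ref{prop:lower}, the printed bound fails with probability tending to one whenever the assumptions hold. We read it as a misprint for $e^{-n\eps^2}$. Indeed, the theorem of \citet{BPY} that the authors invoke bounds the posterior mass by $e^{-tn\eps^2}$ with probability $1-2/\{(D-1+t)^2n\eps^2\}$, for $D\ge2$ and $t>0$. The choice $D=2$, $t=1$ gives exactly their probability, together with the bound $e^{-n\eps^2}$.
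\end{remark}

\section{Discussion}\label{sec:discussion}
The proof simplifies the analysis of CP-BART in three ways. First, the prior mass bound no longer involves any expectation under the true distribution. After the projection has been identified, the only fact used about the randomness of the data is Assumption~\ref{ass:3}, applied once to the numerator and once, after reflection, to the denominator. Second, the dependence of the likelihood on $c$ needs no expansion. A one-sided window of width $1/n$ changes the likelihood bound by a constant factor and has prior mass of order $1/n$. Third, the approximating tree is built from a grid, so the geometry of the design plays no part, and ties and clusters are allowed.

Assumption~\ref{ass:3} remains a hypothesis, as it is in the original theorem, and it would be useful to have conditions on the true distribution that imply it. Our results also share the other limits of the original: they concern a fixed $\rho<1$, a known marginal and the observed covariate values.

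\appendix
\numberwithin{equation}{section}
\section*{Supplementary Material}
Below, $C$ denotes a finite constant that may change from line to line. It does not depend on $n$, on $\vartheta$, or on the quantities $\delta$, $u$ and $r$.

\section{Proof of Lemma~\ref{lem:kl}}\label{sm:kl}
Let $J$ be uniform on $\{1,\dots,n\}$ and independent of the data. Then $Y_J$ has the continuous distribution function $F_Y$, so $Z_J$ is standard normal. Its first two moments give $\sum_i\mu_0(x_i)=0$ and $\|\mu_0\|_n^2+\gamma_n=1$. Thus $\gamma_n<1$ by Assumption~\ref{ass:1}, and $\gamma_n>0$ because the $Z_i$ have densities. Up to a finite term that does not involve $\vartheta$,
\[
\mathcal L(\vartheta)=\log s+\frac{\gamma_n}{2s^2}+\frac12\|f-\mu_0/s\|_n^2 .
\]
The last term vanishes only at $f=\mu_0/s$, and the sum of the first two is uniquely minimized over $s\in(0,1)$ at $s^2=\gamma_n$. All the claims follow. \qed

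\section{Proof of Theorem~\ref{thm:main}}\label{sm:main}

\subsection{Reflection}

\begin{smlemma}\label{lem:reflect}
Suppose that Assumptions~\ref{ass:1}--\ref{ass:3} hold and $n$ is large. Let $A\subseteq\Theta$ be a Borel set with $\Pi(A)>0$ on which $\|f-f_n^*\|_n\le\delta$ and $c_n^*-1/n\le c\le c_n^*$. Then
\[
\E\bigl[1/I(A)\bigr]\le e^{C(1+n\delta^2)}/\Pi(A).
\]
\end{smlemma}

\begin{proof}
Fix $\vartheta=(f,c)\in A$, and put $\lambda=s/s_n^*$ and $\Delta=\lambda f-f_n^*$. Since $\lambda^2=(1+mc_n^*)/(1+mc)$, we have $1\le\lambda\le1+m/n$, and so
\begin{equation}\label{eq:small}
\lambda^n\le e^m,\qquad \|\Delta\|_n\le\lambda\delta+(\lambda-1)B_*\le C(\delta+1/n).
\end{equation}
Write $w_i=Z_i/s_n^*-f_n^*(x_i)$ and $\Delta_i=\Delta(x_i)$. We use $\phi(y/\lambda)\ge\phi(y)$, followed by the identity $\phi(w-y)\phi(w+y)=e^{-y^2}\phi(w)^2$, to get
\[
\frac1{R(\vartheta)}=\prod_{i=1}^n\frac{\lambda\,\phi(w_i)}{\phi\bigl((w_i-\Delta_i)/\lambda\bigr)}
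\le\lambda^n\prod_{i=1}^n\frac{\phi(w_i)}{\phi(w_i-\Delta_i)}
=\lambda^ne^{n\|\Delta\|_n^2}\,R(f_n^*-\Delta,c_n^*).
\]
Assumption~\ref{ass:3} covers every function, whether or not it is a sum of trees, so it gives $\E R(f_n^*-\Delta,c_n^*)^\rho\le1$. With \eqref{eq:small}, this yields $\E R(\vartheta)^{-\rho}\le e^{C(1+n\delta^2)}$ on $A$. Finally, the Cauchy-Schwarz inequality gives $1/I(A)\le\Pi(A)^{-2}\int_AR^{-\rho}\,\mathrm d\Pi$. Take expectations and apply Tonelli's theorem.
\end{proof}

\subsection{A tree for an arbitrary design}

\begin{smlemma}\label{lem:tree}
Suppose that Assumption~\ref{ass:2}(b) holds and $n\ge\ell$. For every integer $N\ge1$ there are a valid tree partition $\mathcal T$ with $K\le N^{q_0}$ cells and a step function $g$ on $\mathcal T$ such that $|g|\le B_*$ and
\[
\|g-f_n^*\|_n^2\le q_0B_*^2\bigl(N^{-2\alpha}+8\ell K/n\bigr).
\]
\end{smlemma}

\begin{proof}
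The grid cuts $x^{(k)}\le t/N$ versus $x^{(k)}>t/N$, for $k\in Q_0$ and $t=1,\dots,N-1$, divide the cube into $N^{q_0}$ boxes. Starting from the whole cube, split any cell along any grid cut that leaves at least $\ell$ of its design points on each side, and repeat until this is impossible. Each cell is a non-empty union of boxes, so the process stops with $K\le N^{q_0}$ cells.

For a final cell $T$, let $\xi$ be a coordinatewise median of its design points, and set $g=f_n^*(\xi)$ on $T$. For any grid cut, the side containing $\xi$ holds at least half of these points. The other side must then hold fewer than $\ell$, or $T$ could have been split. The box containing $\xi$ is bounded by at most $2q_0$ cuts, so it contains all but at most $2q_0\ell$ of the design points of $T$. At points in this box the squared error is at most $B_*^2(q_0/N^2)^\alpha\le q_0B_*^2N^{-2\alpha}$, and at the others it is at most $4B_*^2$. Summing gives the bound.

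To place the splits at observed values, work down from the root and lower each threshold to the largest value of the splitting coordinate among the design points in its lower child. No design point changes cell.
\end{proof}

\subsection{Prior mass}
The theorem needs only the case $u=0$ of the next lemma. The shift is used in Proposition~\ref{prop:lower}.

\begin{smlemma}\label{lem:mass}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, there is a constant $C_1$ such that, for all large $n$ and all $u\in[0,2]$, the set
\[
A_n(u)=\bigl\{(f,c):\ \|f-f_n^*-u\|_n\le C_1\eps,\ \ c_n^*-1/n\le c\le c_n^*\bigr\}
\]
satisfies $\Pi(A_n(u))\ge e^{-C_1n\eps^2}$.
\end{smlemma}

\begin{proof}
Take $\mathcal T$ and $g$ from Lemma~\ref{lem:tree} with $N=\lceil\eps^{-1/\alpha}\rceil$. Since $\eps^{-q_0/\alpha}\log^2n=n\eps^2$,
\begin{equation}\label{eq:size}
K\log^2n\le Cn\eps^2,\qquad\|g-f_n^*\|_n\le C\eps .
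\end{equation}
Validity gives $K\le n$. Also $K\ge2$ for large $n$, because by Lemma~\ref{lem:kl} the squared distance from $f_n^*$ to the constants is $\gamma_n^{-1}-1$, which has a positive limit.

Consider a binary tree with $K$ leaves and depth $\lceil\log_2K\rceil$. Under the Galton-Watson prior, each of its $K-1$ internal nodes splits with probability at least $n^{-\log_2n}$, and each leaf stops with probability at least $1-\bar\nu$. This bounds the prior probability of the size $K$ from below. There are at most $(pn^2)^K$ tree partitions with $K$ cells, because each split selects a cell, a coordinate and an observed value. Hence, for each $j$,
\[
\Pi(\mathcal T^j=\mathcal T)\ge\pi_0\Bigl(\frac{(1-\bar\nu)\,n^{-\log_2n}}{pn^2}\Bigr)^K\ge e^{-CK\log^2n}.
\]

Now require that all $m$ partitions equal $\mathcal T$, that $c\in[c_n^*-1/n,c_n^*]$, and that each of the $mK$ leaf values lies within $1/n$ of the value of $(g+u)/m$ on its cell. Then $|f-g-u|\le m/n$, so by \eqref{eq:size} we have $(f,c)\in A_n(u)$ if $C_1$ is large enough. On this event the leaf values are bounded by $B_*+3$. Also $c$ stays in a fixed compact subset of $(0,\infty)$, because $c_n^*\to(\gamma^{-1}-1)/m>0$. The inverse gamma density of $c$ and the $\mathcal N(0,c)$ density of each leaf value are therefore at least $1/C$. By \eqref{eq:size}, the event has prior probability at least
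\[
e^{-CmK\log^2n}\,(Cn)^{-(mK+1)}\ge e^{-C_1n\eps^2}
\]
for $C_1$ large enough.
\end{proof}

\subsection{Completion of the proof}
Lemmas~\ref{lem:reflect} and~\ref{lem:mass}, with $A=A_n(0)$, give a constant $C_2$ such that
\[
\E[1/I(\Theta)]\le\E[1/I(A_n(0))]\le e^{C_2n\eps^2}.
\]
Put $M_0=2\max\{C_1,\sqrt{C_2/\kappa_\rho}\}$. For $r\in[M_0\eps,1]$, let $t=\kappa_\rho nr^2/4$, so that $t\ge C_2n\eps^2$. Integrating Assumption~\ref{ass:3} over $U_n(r)$ bounds the numerator, and we have
\[
\E I(U_n(r))\le e^{-4t},\qquad\E[1/I(\Theta)]\le e^{t}.
\]
By Markov's inequality, each of the bounds $I(U_n(r))\le e^{-3t}$ and $1/I(\Theta)\le e^{2t}$ fails with probability at most $e^{-t}$. Multiplying the two bounds proves (i).

For (ii), take $r=\min\{M_n\eps,1\}$, so that $U_n(M_n\eps)\subseteq U_n(r)$ and $r/\eps\to\infty$. For large $n$, part (i) applies with $t\ge n\eps^2$, and $2e^{-t}\le1/(2n\eps^2)$ because $n\eps^2\to\infty$. If $M_n^2\eps\ge4/\kappa_\rho$, then $t\ge n\min\{\eps,\kappa_\rho/4\}=n\eps$ for large $n$. \qed

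\section{Proofs of Corollary~\ref{cor:hell} and Proposition~\ref{prop:lower}}

\begin{proof}[Proof of Corollary~\ref{cor:hell}]
After the substitution $z=\Phi^{-1}(F_Y(y))$, the two distributions at a design point are $\mathcal N(sf,s^2)$ and $\mathcal N(s_n^*f_n^*,\gamma_n)$, with $f$ and $f_n^*$ evaluated at that point. Their squared Hellinger distance is
\[
1-\Bigl(1-\frac{(s-s_n^*)^2}{s^2+\gamma_n}\Bigr)^{1/2}\exp\Bigl(-\frac{(sf-s_n^*f_n^*)^2}{4(s^2+\gamma_n)}\Bigr)
\le\frac{(s-s_n^*)^2+(sf-s_n^*f_n^*)^2}{\gamma_n}.
\]
We have $|s-s_n^*|\le m|c-c_n^*|/2$ and $|sf-s_n^*f_n^*|\le|f-f_n^*|+B_*|s-s_n^*|$. Thus the average squared distance is at most $Cr^2$ outside $U_n(r)$. Apply Theorem~\ref{thm:main}(ii) to the sequence $M_n/\sqrt C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take $M_0$ as above, so that $C_1\eps\le r/2$. On $A_n(2r)$ we then have $r<\|f-f_n^*\|_n\le3r$, and in particular $A_n(2r)\subseteq U_n(r)$. Lemmas~\ref{lem:reflect} and~\ref{lem:mass}, with $\delta=3r$, give $\E[1/I(U_n(r))]\le e^{C_3nr^2}$ for a constant $C_3$. Assumption~\ref{ass:3} gives $\E I(\Theta)\le1$. By Markov's inequality, with probability at least $1-2e^{-nr^2}$,
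\[
I(U_n(r))\ge e^{-(C_3+1)nr^2}\qquad\text{and}\qquad I(\Theta)\le e^{nr^2}.
\]
The claim follows with $C_*=C_3+2$.
\end{proof}

\end{document}
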